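# On the exact covariance function of Bayesian Additive Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Additive Regression Trees (BART) turns into Gaussian process (GP) regression as the number of trees grows. Its covariance function is known through a recursion, due to Petrillo, whose direct evaluation is exponential in the depth of the trees. I solve this recursion for every grid, all axis weights and all splitting probabilities. With the usual equal weights, the solution gives the exact covariance in polynomial time. It gives the truncation at depth $D$ in $O(pD^4)$ operations per entry for $p$ predictors, after a one-time tabulation. With general weights the exact value can have exponentially many digits, but accuracy $\varepsilon$ costs only a power of $\log(1/\varepsilon)$. I also obtain the kernel in the limit of a dense grid. For a range of priors that includes the default, its reproducing kernel Hilbert space is an explicit weighted Sobolev space, strictly larger than the space recently found for symmetric trees.

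## 1 Introduction

**BART.** BART (Chipman et al., 2010) models a regression function as a sum of random decision trees, independent a priori. By the central limit theorem, the prior approaches a GP when there are many trees. The correlation $k(\mathbf x,\mathbf x')$ is the probability that one tree puts both points in the same leaf (Linero, 2017, §5.2).

**The covariance function of BART.** Petrillo (2024, th. 1) expressed this probability, for the unmodified prior, as a recursion over the depth. He reduced two levels of it to a formula costing $O(p)$, and suggested that this cost could probably be reached at any depth. For regression he used an approximation that restarts the recursion every two levels. Its error at the default hyperparameters, measured numerically, ranges from 0.007 with one predictor to 0.0005 with ten. To my knowledge, no polynomial-time method for the exact kernel has been given.

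**Standard vs. simplified trees.** Closed forms exist for other priors, such as the Mondrian process (Balog et al., 2016). McCartan and Huang (2026) treat *symmetric* trees, where all nodes of a level share one independently drawn rule. They compute that kernel and show that its reproducing kernel Hilbert space (RKHS) is the Sobolev space $S_1$ of dominating mixed smoothness one.

Standard trees are harder, because each cut restricts the later ones and an axis can run out of cutpoints. With continuous uniform cuts, Scornet (2016, prop. 6 and lemma 1) computed the same-leaf probability when one point is the origin, and for general pairs in one dimension up to depth two. Boyne et al. (2025) treat the origin case with the BART depth prior.

**Summary of the results.** In Section 2 I solve the recursion (Theorem 1). In Section 3 I derive exact algorithms (Theorem 2), prove that their dependence on the weights cannot be removed (Theorem 3), and give a fast approximation for arbitrary weights (Theorem 4). In Section 4 I find the dense-grid kernel for all pairs of points (Theorem 5), its RKHS (Theorem 6) and the order of its eigenvalues (Theorem 7). Section 5 discusses uses and limits. The proofs are in Appendix A.

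## 2 Theory

Sections 2.1 and 2.2 recall the prior and the recursion. Section 2.3 gives the solution.

### 2.1 The BART prior

Axis $i\in\{1,\dots,p\}$ carries $n_i\ge1$ cutpoints and a weight $w_i>0$. Put $W=\sum_iw_i$.

Trees grow as in Chipman et al. (1998). A node whose region contains no cutpoint is a leaf. Any other node at depth $d$ splits with probability $P_d$. It then picks one of the axes that still have cutpoints in its region, with probability proportional to $w_i$, and picks one of those cutpoints uniformly. Leaf values are i.i.d. Normal.

BART uses $P_d=\alpha(1+d)^{-\beta}$, with defaults $\alpha=0.95$ and $\beta=2$. Unless stated otherwise, I allow any sequence $P_d\in[0,1]$. Write
$$\pi_d=P_0P_1\cdots P_d,\qquad \pi_{-1}=1.$$

### 2.2 The recursion

Let $a_i,c_i,b_i$ count the cutpoints below, between and above the two points on axis $i$. These are Petrillo's $n_i^-,n_i^0,n_i^+$. His Theorem 1 states that $k=k_0$, where $k_d(\mathbf 0,\mathbf 0,\mathbf 0)=1$ and
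$$
k_d(\mathbf a,\mathbf c,\mathbf b)=1-P_d\Bigg[1-\sum_{i:\,n_i>0}\frac{w_i}{W(\mathbf n)\,n_i}\Bigg(\sum_{l=0}^{a_i-1}k_{d+1}(\mathbf a_{a_i=l},\mathbf c,\mathbf b)+\sum_{l=0}^{b_i-1}k_{d+1}(\mathbf a,\mathbf c,\mathbf b_{b_i=l})\Bigg)\Bigg].\tag{1}
$$
Here $\mathbf n=\mathbf a+\mathbf c+\mathbf b$ and $W(\mathbf n)=\sum_{i:n_i>0}w_i$ are recomputed at each call.

Let $A=\{i:c_i>0\}$ and $W_A=\sum_{i\in A}w_i$. I call the other axes *tied*. Ties are common with binary predictors, and they cause $W(\mathbf n)$ to change along the recursion. If all axes are tied then $k_d=1$, so I assume $A\neq\emptyset$.

### 2.3 Solution of the recursion

Write $(x)_j=x(x+1)\cdots(x+j-1)$, and $[z^m]$ for the coefficient of $z^m$.

**Definition 1.** The *axis polynomial* of the counts $(a,c,b)$ is
$$
G(z)=\frac{(c+z)_a(c+z)_b}{(c+1)_a(c+1)_b}+c\sum_{j=1}^{\min(a,b)}(c+2j)\binom aj\binom bj(1-z)_j^2\,\frac{(c+j+z)_{a-j}\,(c+j+z)_{b-j}}{(c+j)_{a+1}\,(c+j)_{b+1}}.\tag{2}
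$$
Let $G_i$ be the polynomial of axis $i$, let $q_{i,m}=[z^m]G_i$, and let $s_{i,m}=\sum_{l\ge m}q_{i,l}$. For $i\in A$ put
$$
F_i(t,z)=\sum_m s_{i,m}\frac{(w_itz)^m}{m!},\qquad H_i(t,z)=w_i\sum_m q_{i,m}\frac{(w_itz)^m}{m!}.
$$
For a tied axis put
$$
F_i(t,z)=e^{w_it}G_i(z)+\sum_m\frac{(w_it)^m}{m!}\Big(s_{i,m+1}z^m-\sum_{l>m}q_{i,l}z^l\Big),\qquad H_i=0.
$$
All these sums are finite.

**Theorem 1.** *The polynomial*
$$
Q(z)=\sum_rQ_rz^r=\int_0^\infty e^{-Wt}\sum_{i=1}^pH_i(t,z)\prod_{j\ne i}F_j(t,z)\,dt\tag{3}
$$
*has nonnegative coefficients that sum to one. The solution of (1) is*
$$
k_d=1-\sum_{r\ge0}P_dP_{d+1}\cdots P_{d+r}\,Q_r.
$$
*In particular $k=1-\sum_r\pi_rQ_r$.*

*Proof.* See Appendix A.1.

The number $Q_r$ is the probability that a tree which never stops voluntarily separates the two points at depth $r$. It does not depend on $\alpha$ or $\beta$. The axes, which are coupled in (1), interact in (3) only through the scalar $t$.

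The proof uses two classical ideas. One is the embedding of a discrete scheme in independent Poisson clocks (Athreya and Karlin, 1968). The other is the description of depths in random binary search trees by records (Devroye, 1988). On one axis, the separation depth is the depth of a lowest common ancestor in such a tree. Its law is known for $c\le1$ (see Grübel and Stefanoski, 2005), and Martínez et al. (2009) computed the mean number of common ancestors of any two keys.

## 3 Computation of the correlation function

### 3.1 Truncation

Petrillo's truncated kernel $k^D_{0,\gamma}$, with $\gamma\in[0,1]$, stops (1) at depth $D\ge1$ with the value $1-(1-\gamma)P_D$ when $\mathbf c\ne\mathbf 0$. He proves that it is positive semidefinite. The proof of Theorem 1 also gives
$$
k^D_{0,\gamma}=1-\sum_{r<D}\pi_rQ_r-(1-\gamma)\pi_D\Big(1-\sum_{r<D}Q_r\Big),\qquad |k-k^D_{0,\gamma}|\le\pi_D.\tag{4}
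$$
For BART, $\pi_D=\alpha^{D+1}/((D+1)!)^\beta$. At the defaults, the resulting bounds are:

| $D$ | 2 | 3 | 5 | 7 | 10 |
|---|---|---|---|---|---|
| error $\le$ | $2.4\cdot10^{-2}$ | $1.5\cdot10^{-3}$ | $1.5\cdot10^{-6}$ | $4.1\cdot10^{-10}$ | $3.6\cdot10^{-16}$ |

It remains to compute $Q_0,\dots,Q_{D-1}$ without branching.

### 3.2 Exact evaluation

**Theorem 2.** *The values $s_{i,0},\dots,s_{i,D}$ for all pairs of positions on axis $i$ can be tabulated in $O(n_i^2D)$ arithmetic operations. Given the tables, the coefficients $Q_0,\dots,Q_{D-1}$ for any pair of points, and hence $k^D_{0,\gamma}$, can be computed exactly:*

1. *in $O(pD^2)$ operations, for any weights, if no axis is tied;*
2. *in $O(pD^4)$ operations, with any ties, if the weights are equal.*

*Moreover:*

3. *If the weights are integers and $M=\sum_in_i$, then all of $Q$, and hence the untruncated $k$, can be computed exactly in $O(M^4W)$ operations, tables included. The bit complexity of computing $Q$ is polynomial in $M$ and $W$.*

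*Proof.* See Appendix A.2.

Part 2 extends the $O(p)$ cost from depth two to every fixed depth. Part 3, with $W=p$, computes the exact kernel of standard BART in polynomial time. If no axis has more cutpoints than there are data points, the tables do not increase the order of the cost of a covariance matrix.

### 3.3 Arbitrary weights

Part 3 is polynomial in $W$ rather than in $\log W$. This is unavoidable.

**Theorem 3.** *Take $\alpha=19/20$, $\beta=2$, and $n_i=1$ for all $i$. Let $w_1=1$ and $w_i=2^{i-2}$ for $i\ge2$, so that $W=2^{p-1}$. If the two points are separated only on axis 1, then the denominator of $k$ in lowest terms is at least $\exp((\frac12-o(1))W)$ as $p\to\infty$.*

*Proof.* See Appendix A.3.

So writing $k$ as a fraction can take time exponential in $p$, on an input of $O(p^2)$ bits. Approximation stays cheap. I apply to (3) the trapezoidal rule in $\log t$, a standard device for sums of exponentials (Beylkin and Monzón, 2010).

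**Theorem 4.** *Let $0<\varepsilon<1$ and $R=D+\log(1/\varepsilon)$. Let $\varphi_r(t)$ be the coefficient of $z^r$ in the integrand of (3), and put*
$$
t_l=\frac{\varepsilon}{6W}e^{l/R},\qquad l_*=\Big\lfloor R\log\frac{48RW}{\varepsilon W_A}\Big\rfloor,\qquad \widehat Q_r=\frac1R\sum_{l=0}^{l_*}t_l\,\varphi_r(t_l).
$$
*For all weights and ties, $|\widehat Q_r-Q_r|\le\varepsilon Q_r$ for every $r<D$. Given the tables, each node $t_l$ costs $O(pD^2)$ operations and $O(p)$ exponentials.*

*Proof.* See Appendix A.4.

By (4), the estimate $1-\sum_{r<D}\pi_r\widehat Q_r$ is within $\varepsilon+\pi_D$ of $k$. For fixed $\beta>0$, a depth $D=O(\log(1/\varepsilon))$ gives $\pi_D\le\varepsilon$. Accuracy $\varepsilon\le1/2$ therefore costs
$$O\Big(p\,\log^3\frac1\varepsilon\,\log\frac{W}{\varepsilon W_A}\Big)$$
operations per entry, whatever the grid size.

## 4 The BART kernel on a dense grid

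In this section $P_d=\alpha(1+d)^{-\beta}$ with $0<\alpha<1$ and $\beta>0$, and the weights are scaled to $W=1$. The domain is $[0,1]^p$, with cutpoints $1/(n+1),\dots,n/(n+1)$ on each axis. For $\mathbf m\in\mathbb N_0^p$, with $|\mathbf m|=\sum_im_i$, define
$$
v_{\mathbf m}=\alpha^{|\mathbf m|}\,(|\mathbf m|!)^{1-\beta}\prod_i\frac{w_i^{m_i}}{m_i!}.
$$

### 4.1 The limiting kernel

For $0\le x<x'\le1$ put
$$
g(x,x';z)=\frac{x'-x}{[x'(1-x)]^{z}}\;{}_2F_1\Big(z,z;1;\frac{x(1-x')}{x'(1-x)}\Big),\tag{5}
$$
where ${}_2F_1(z,z;1;\xi)=\sum_l((z)_l/l!)^2\xi^l$. Extend $g$ by symmetry and by $g(x,x;z)=0$. Let
$$\sigma_m(x,x')=1-\sum_{l<m}[z^l]\,g(x,x';z).$$

**Theorem 5.** *The function $\sigma_m$ is the same-leaf probability of the complete tree of depth $m$ on $[0,1]$ in which each node is cut uniformly. As $n\to\infty$, the BART correlation function converges pointwise to*
$$
k^\infty(\mathbf x,\mathbf x')=\sum_{\mathbf m\in\mathbb N_0^p}(1-P_{|\mathbf m|})\,v_{\mathbf m}\prod_{i=1}^p\sigma_{m_i}(x_i,x_i').\tag{6}
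$$

*Proof.* See Appendix A.5.

The multinomial mixture in (6) is as in Scornet (2016). The new part is (5), which covers all pairs of points at all depths. At $x=0$ it reduces to $(x')^{1-z}$, which recovers his Proposition 6.

### 4.2 The reproducing kernel Hilbert space

Let $e_t(x)=1$ if $t$ lies strictly between $x$ and $1/2$, and $e_t(x)=0$ otherwise. Let $L(t)=-\log\min(t,1-t)$.

**Definition 2.** For $S\subseteq\{1,\dots,p\}$ and $\mathbf t\in(0,1)^S$, put
$$
\lambda_S(\mathbf t)=\sum_{\mathbf m:\ \{i:\,m_i>0\}=S}v_{\mathbf m}\prod_{i\in S}\frac{L(t_i)^{m_i-1}}{(m_i-1)!}.
$$
The space $\mathcal W$ consists of the functions
$$
f(\mathbf x)=\sum_S\int_{[0,1]^S}f_S(\mathbf t)\prod_{i\in S}e_{t_i}(x_i)\,d\mathbf t\qquad\text{with}\qquad\|f\|_{\mathcal W}^2=\sum_S\int_{[0,1]^S}\frac{f_S^2}{\lambda_S}\,d\mathbf t<\infty.
$$

The term $S=\emptyset$ is a constant. Up to sign, $f_S$ is the mixed derivative of $f$ in the variables of $S$, with the other variables set to $1/2$. Replacing every $\lambda_S$ by 1 gives $S_1$, the $p$-fold tensor product of the Sobolev space $H^1[0,1]$.

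**Theorem 6.** *Let $\mathcal H$ be the RKHS of $k^\infty$.*

1. *$S_1\subsetneq\mathcal W\subseteq\mathcal H$.*
2. *If $\beta\ge1$, then $\mathcal H=\mathcal W$ and*
$$(1-\alpha)\|f\|_{\mathcal H}^2\le\|f\|_{\mathcal W}^2\le12^pe^{4\alpha}\|f\|_{\mathcal H}^2.$$
3. *If $\beta<1$ and $p\ge2$, then $\mathcal H\ne\mathcal W$.*

*Proof.* See Appendix A.6.

Thus the identity $\mathcal H=S_1$, proved for symmetric trees by McCartan and Huang (2026, prop. 3.3), does not carry over to standard trees. Nested cuts accumulate near the faces of the cube, where the weights $\lambda_S$ diverge and allow steeper functions. For example, $\sqrt{x_1}$ belongs to $\mathcal H$ but not to $S_1$. The enlargement leaves the eigenvalues of the same order as for $S_1$.

**Theorem 7.** *For every $\beta>0$, the $j$-th eigenvalue of the integral operator of $k^\infty$ on $L^2([0,1]^p)$ is of exact order $j^{-2}(\log j)^{2(p-1)}$. The constants depend on $p,\alpha,\beta$ and $\mathbf w$.*

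*Proof.* See Appendix A.7.

## 5 Conclusions

**Results.** The recursion for the BART covariance has an explicit solution, computable in polynomial time for standard BART. On a dense grid, the solution also determines the function space of the default prior.

**Applications.** Petrillo reports that evaluating the kernel and its derivatives dominates the cost of tuning the GP. Once $Q_0,\dots,Q_{D-1}$ are stored, (4) gives each entry and its derivatives in $\alpha$ and $\beta$ in $O(D)$ operations, independently of $p$.

**Limits.** The costs above are operation counts in exact arithmetic. I have not implemented the algorithms or analysed rounding errors. For $\beta<1$, Theorem 6 gives an explicit subspace of the RKHS but does not identify the whole space.

**Extensions.** A natural next step is to use Theorems 6 and 7 to carry the random-feature learning rates of McCartan and Huang over to standard trees.

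## Appendix A: Proofs

### A.1 Proof of Theorem 1

**The separation depth.** Define a Markov chain on the counts as follows. Pick an axis with $n_i>0$ with probability $w_i/W(\mathbf n)$, then pick one of its $n_i$ cutpoints uniformly. A middle cutpoint *separates* the points and ends the chain. Any other cutpoint makes a *move*: the $a_i$ lower ones replace $a_i$ by $0,\dots,a_i-1$ respectively, and the upper ones act likewise on $b_i$.

Let $\Delta$ be the number of moves before separation. It is at most $\sum_i(a_i+b_i)$. With $u_d=1-k_d$, equation (1) reads
$$
u_d=P_d\big(\Pr(\text{the first step separates})+E[u_{d+1}(\text{new state});\ \text{the first step is a move}]\big).
$$
Induction on $\sum_i(a_i+b_i)$ gives
$$u_d=E[P_d\cdots P_{d+\Delta}].\tag{7}$$

Stopping the same expansion at depth $D$, with $u_D=(1-\gamma)P_D$, gives the identity in (4) with $\Pr(\Delta=r)$ in place of $Q_r$. The event $\Delta\ge D$ contributes a number in $[0,\pi_D]$ to both $1-k$ and $1-k^D_{0,\gamma}$, which gives the inequality in (4). It remains to show that $Ez^\Delta=Q(z)$.

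**Lemma 1.** *Run the chain on a single axis with counts $(a,c,b)$, until it separates or has no cutpoints left. The number $N$ of moves satisfies $Ez^N=G(z)$.*

*Proof.* Give the cutpoints i.i.d. uniform labels, and always pick the available cutpoint with the smallest label. This realizes the chain, because the order of the remaining labels is uniform given the past choices.

Let $U$ be the smallest middle label, with $U=1$ if $c=0$. A lower cutpoint makes a move exactly when its label is smaller than $U$ and than the labels of all lower cutpoints nearer to the points. The same holds for upper cutpoints.

Let $J$ and $J'$ count the lower and upper labels below $U$. Given $U=u$, they are independent binomials with parameters $(a,u)$ and $(b,u)$. The number of records among $J$ i.i.d. values is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/J$, so its generating function is $(z)_J/J!$. Hence
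$$
Ez^N=E\Big[\frac{(z)_J}{J!}\,\frac{(z)_{J'}}{J'!}\Big].\tag{8}
$$
If $c=0$, then $J=a$ and $J'=b$, and (8) equals (2).

Now let $c\ge1$. Vandermonde's identity gives $(z)_J/J!=\sum_l\binom Jl\binom{z-1}l$, and $E[\binom Jl\mid U=u]=\binom alu^l$. Thus
$$
E\Big[\frac{(z)_J}{J!}\,\Big|\,U=u\Big]=\Phi_a(u):=\sum_{l=0}^a\frac{(-a)_l(1-z)_l}{l!^2}u^l.
$$
So $Ez^N=\langle\Phi_a,\Phi_b\rangle$, where the inner product uses the density $c(1-u)^{c-1}$ of $U$.

The shifted Jacobi polynomials
$$
\psi_j(u)=\frac{(1-u)^{1-c}}{j!}\frac{d^j}{du^j}\big[u^j(1-u)^{j+c-1}\big]
$$
are orthogonal for this density, with $\langle\psi_j,\psi_j\rangle=c/(c+2j)$ (DLMF, §§18.3, 18.5). Integrating by parts $j$ times,
$$
\langle u^{j+l},\psi_j\rangle=(-1)^jc\binom{j+l}j\frac{(j+l)!\,(j+c-1)!}{(2j+l+c)!}.
$$
Therefore, for $j\le a$,
$$
\langle\Phi_a,\psi_j\rangle=c\binom aj(1-z)_j\frac{(j+c-1)!}{(2j+c)!}\sum_l\frac{(j-a)_l(j+1-z)_l}{l!\,(2j+c+1)_l}
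=c\binom aj(1-z)_j\frac{(c+j+z)_{a-j}}{(c+j)_{a+1}}.
$$
The last step is the Chu–Vandermonde sum ${}_2F_1(-n,\mu;\nu;1)=(\nu-\mu)_n/(\nu)_n$. Parseval's identity now gives (2), whose first term is the term $j=0$. ∎

**Combining the axes.** For each axis take an independent copy of its one-axis chain, with $N_i$ moves. Take also independent Poisson clocks $C_i(t)$ of rates $w_i$. When clock $i$ rings, advance chain $i$ by one step, unless it has ended.

Until the first separation, every axis with cutpoints left steps at rate $w_i$. The sequence of steps actually taken is therefore the chain that defines $\Delta$.

An axis $i\in A$ separates at the time $\tau_i$ of its $(N_i+1)$-th ring. With $\tau=\min_{i\in A}\tau_i$,
$$\Delta=\sum_j\min(N_j,C_j(\tau)).$$
By Lemma 1, $\Pr(N_i=m)=q_{i,m}$. The gamma and Poisson laws then give
$$
\begin{aligned}
E[z^{N_i};\ \tau_i\in dt]&=e^{-w_it}H_i(t,z)\,dt&&(i\in A),\\
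E[z^{C_j(t)};\ C_j(t)\le N_j]&=e^{-w_jt}F_j(t,z)&&(j\in A),\\
E[z^{\min(N_j,C_j(t))}]&=e^{-w_jt}F_j(t,z)&&(j\notin A).
\end{aligned}
$$
The last line uses $Ez^{\min(N_j,m)}=G_j(z)+\sum_{l>m}q_{j,l}(z^m-z^l)$.

For $j\in A$, the event $C_j(t)\le N_j$ is the event $\tau_j>t$. Summing over the axis that separates first and using independence, the integrand of (3) is the density of $E[z^\Delta;\ \tau\in dt]$. Its integral is $Ez^\Delta$. Together with (7), this proves the theorem. ∎

### A.2 Proof of Theorem 2

**Tables.** Number the cells of an axis $0,\dots,n$, and grow the one-axis tree until every leaf is a single cell. Let $\rho_m(l,r)$ be the probability that the cells $l,\dots,r$ form a node at depth $m$. Then $\rho_0$ is the indicator of $(l,r)=(0,n)$. Conditioning on the parent,
$$
\rho_{m+1}(l,r)=\sum_{l'<l}\frac{\rho_m(l',r)}{r-l'}+\sum_{r'>r}\frac{\rho_m(l,r')}{r'-l}.
$$
For points in cells $u\le u'$, the event $N\ge m$ says that some node at depth $m$ contains both. Hence
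$$s_m=\sum_{l\le u,\ r\ge u'}\rho_m(l,r).$$
With cumulative sums, both arrays cost $O(n^2)$ per level. Finally $q_m=s_m-s_{m+1}$.

**The product.** Start from $(U,V)=(1,0)$ and apply, for $i=1,\dots,p$,
$$
(U,V)\leftarrow(UF_i,\ VF_i+UH_i).\tag{9}
$$
This yields $V=\sum_iH_i\prod_{j\ne i}F_j$ with $3p$ multiplications. Modulo $z^D$, each factor is determined by $s_{i,0},\dots,s_{i,D}$.

**Part 1.** Without ties, all factors are polynomials in the single variable $tz$. A product modulo $(tz)^D$ costs $O(D^2)$. Integration multiplies the $r$-th coefficient by $r!/W^{r+1}$.

**Part 2.** For integer weights, put $y=e^t$. Then $V$ is a polynomial in $t,y,z$, of degree at most $W-W_A<W$ in $y$. The integral in (3) is the substitution
$$
t^my^l\mapsto\frac{m!}{(W-l)^{m+1}}.\tag{10}
$$

Equal weights can be scaled to $w_i=1$. Every monomial $t^my^lz^r$ of a factor then has $m\le r$ and $l\le r$. For $l$, this holds because a tied axis has $n_i\ge1$ and so $q_{i,0}=0$. Products preserve both inequalities, so $V$ modulo $z^D$ has degree less than $D$ in $t$ and in $y$.

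Treat $t$ and $y$ as independent variables, and run (9) modulo $z^D$ at the $D^2$ points $(t,y)\in\{0,\dots,D-1\}^2$. Each point costs $O(pD^2)$. Interpolating the $D$ coefficients of $z$ costs $O(D^3)$ each. Then apply (10).

**Part 3.** Run (9) on the full polynomials. The partial products have degree at most $M$ in $t$ and in $z$, so they have $O(M^2W)$ monomials. The $i$-th factors have $O(n_i^2)$ monomials. The total cost is $O(M^2W\sum_in_i^2)=O(M^4W)$, which also covers the $O(\sum_in_i^3)$ cost of the full tables.

For the bit complexity, the label construction shows that all probabilities in table $i$ are multiples of $1/n_i!$. The coefficients in (9) thus have common denominator $\prod_i(n_i!)^2$. The absolute values of the coefficients of each $F_i$ or $H_i$ sum to at most $7W^{n_i+1}$. The denominators introduced by (10) divide $(W!)^{M+1}$. All numbers therefore have polynomially many bits. ∎

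### A.3 Proof of Theorem 3

Here $H_1=1$, and $F_i=ze^{w_it}+1-z$ for $i\ge2$. Expanding (3),
$$
Q(z)=\sum_{S\subseteq\{2,\dots,p\}}\frac{z^{p-1-|S|}(1-z)^{|S|}}{1+w(S)},\qquad w(S)=\sum_{i\in S}w_i.
$$
Put $K=20^p(p!)^2$. Theorem 1 gives
$$
K(1-k)=\sum_S\frac{\eta_{|S|}}{1+w(S)},\qquad\eta_j=\sum_{l=0}^j(-1)^l\binom jlK\pi_{p-1-j+l}.
$$

The number $K\pi_r=19^{r+1}20^{p-1-r}(p!/(r+1)!)^2$ is an even integer for $r<p-1$ and an odd integer for $r=p-1$. So every $\eta_j$ is odd, and in particular nonzero. Also $|\eta_j|\le2^pK$, so the integer $\eta=\prod_{j<p}|\eta_j|$ has $\log\eta=O(p^2\log p)=o(W)$.

The denominators $1+w(S)$ take each value $1,\dots,W$ exactly once. A prime in $(W/2,W]$ divides exactly one of them. Unless it divides $\eta$, it therefore divides the reduced denominator of $K(1-k)$, and hence that of $k$.

By the prime number theorem, the product of the primes in $(W/2,W]$ is $\exp((\frac12+o(1))W)$. Removing those that divide $\eta$ loses a factor of at most $\eta$. ∎

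### A.4 Proof of Theorem 4

By Appendix A.1, $\varphi_r(t)\,dt=\Pr(\Delta=r,\ \tau\in dt)$.

Condition on a path of the chain with $\Delta=r$. Then $\tau=\sum_{j=0}^rE_j/W_j$, where the $E_j$ are i.i.d. standard exponentials and the total rates $W_j$ lie in $[W_A,W]$. The sum $T=\sum_jE_j$ is independent of the proportions $E_j/T$. So $\tau=T/\Lambda$, where $\Lambda\in[W_A,W]$ is independent of the gamma variable $T$. Averaging over paths,
$$
t\varphi_r(t)=E[\chi(\Lambda t);\ \Delta=r],\qquad\chi(u)=\frac{u^{r+1}e^{-u}}{r!}.
$$
This holds for every $t>0$, since both sides are continuous. It now suffices to prove, for each fixed $\Lambda\in[W_A,W]$, that
$$\Big|\frac1R\sum_{l=0}^{l_*}\chi(\Lambda t_l)-1\Big|\le\varepsilon.$$
I compare with the sum over all $l\in\mathbb Z$ and bound three errors.

**Discretization.** The Schwartz function $v\mapsto\chi(e^v)$ has Fourier transform $\Gamma(r+1-i\xi)/r!$. Rotating the ray of Euler's integral by $\pm\pi/3$ gives
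$$|\Gamma(r+1+i\xi)|\le2^{r+1}r!\,e^{-\pi|\xi|/3}.$$
Poisson summation, at the frequencies $\xi\in2\pi R\,\mathbb Z$, then gives
$$
\Big|\frac1R\sum_{l\in\mathbb Z}\chi(\Lambda t_l)-1\Big|\le\frac{2^{D+1}}{e^{2\pi^2R/3}-1}\le2^{D+2}e^{-6R}<\frac\varepsilon3.
$$

**Left tail.** Since $\chi(u)\le u$, the terms with $l<0$ contribute at most $\frac{\varepsilon}{6R}\sum_{l<0}e^{l/R}\le\varepsilon/6$.

**Right tail.** For $l>l_*$ we have $u_l=\Lambda t_l>8R$. From $(u/2)^{r+2}\le(r+2)!\,e^{u/2}$,
$$\chi(u)\le2^{D+1}D(D+1)\,\frac{e^{-u/2}}u.$$
Since $R\ge1$, the geometric sum $\frac1R\sum_{l>l_*}1/u_l$ is at most $1/4$. The tail is thus at most $2^{D-1}D(D+1)e^{-4R}<\varepsilon/3$.

The three errors sum to less than $\varepsilon$. The cost per node is that of forming the factors and running (9) modulo $z^D$ at a fixed $t$. ∎

### A.5 Proof of Theorem 5

**One axis.** Let $x<x'$. The proportions of lower, middle and upper cutpoints tend to $\bar a=x$, $\bar c=x'-x$ and $\bar b=1-x'$. In (8), $J$ and $J'$ count the lower and upper cutpoints that precede the first middle one in a random order. Hence
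$$\Pr(J=j,\,J'=j')\to\binom{j+j'}j\bar a^j\bar b^{j'}\bar c.$$
The limit is a probability distribution, so the convergence holds in total variation.

Use the identities
$$
\binom{j+j'}j=\sum_l\binom jl\binom{j'}l,\qquad\sum_j\binom jl\frac{(z)_j}{j!}\bar a^j=\frac{(z)_l}{l!}\frac{\bar a^l}{(1-\bar a)^{z+l}}.
$$
With (8), they show that $N$ converges in law to a variable with generating function
$$
\bar c\sum_l\Big(\frac{(z)_l}{l!}\Big)^2\frac{(\bar a\bar b)^l}{[(1-\bar a)(1-\bar b)]^{z+l}}=g(x,x';z).
$$

If $x=x'$, then $Ez^N=(z)_a(z)_b/(a!\,b!)\to0$ for $0<z<1$, because $a+b=n$. So $N\to\infty$ in probability. In both cases $\Pr(N\ge m)\to\sigma_m(x,x')$.

The cuts in the first $m$ levels of the one-axis tree converge jointly in law to those of the continuous uniform tree. The latter almost surely avoid $x$ and $x'$. This identifies $\sigma_m$ as the stated same-leaf probability.

**All axes.** Let $\mathbf x\ne\mathbf x'$. By (7) and telescoping,
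$$k=\sum_{d\ge0}(\pi_{d-1}-\pi_d)\Pr(\Delta\ge d).$$
Among the first $d$ rings of the clocks, the counts $m_i$ of each axis are multinomial with probabilities $w_i$, independently of the $N_i$. With probability tending to one, every tied axis has $N_i\ge d$. On that event, $\Delta\ge d$ holds exactly when $N_i\ge m_i$ for all $i$. Therefore
$$
\Pr(\Delta\ge d)\to\sum_{|\mathbf m|=d}d!\prod_i\frac{w_i^{m_i}}{m_i!}\,\sigma_{m_i}(x_i,x_i').
$$
Since $\pi_{d-1}-\pi_d=(1-P_d)\alpha^d/(d!)^\beta$, dominated convergence gives (6). For $\mathbf x=\mathbf x'$, both sides equal 1. ∎

### A.6 Proof of Theorem 6

Write $K\preceq K'$ when $K'-K$ is positive semidefinite. Among positive semidefinite kernels, this order is preserved by sums and tensor products. I use the following facts from Aronszajn (1950):

- $K\preceq CK'$ holds if and only if the RKHS of $K$ is contained in that of $K'$, with $\|f\|_{K'}^2\le C\|f\|_K^2$.
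- Containment alone implies this for some $C$.

For a finitely supported signed measure $\nu$, put $K[\nu]=\iint K\,d\nu\,d\nu$. Define kernels on $[0,1]$ by $B_0=1$ and
$$
B_m(x,x')=\int_0^1e_t(x)e_t(x')\frac{L(t)^{m-1}}{(m-1)!}\,dt\qquad(m\ge1).
$$

**Lemma 2.** *For all $m\ge0$,*
$$B_m\preceq\sigma_m\preceq12\sum_{j=0}^m4^{m-j}B_j.$$

*Proof.* The case $m=0$ is immediate. For $m\ge1$, Theorem 5 gives $\sigma_m[\nu]=E\sum_I\nu(I)^2$, where $I$ runs over the leaves of the uniform tree of depth $m$.

*Lower bound.* The leftmost leaf is $[0,T)$, where $T$ is a product of $m$ independent uniforms and has density $(-\log t)^{m-1}/(m-1)!$. When $T<1/2$, the indicator of this leaf is $e_T$. The rightmost leaf is symmetric. Keep only these two leaves, each when its length is below $1/2$. Their expected contribution is exactly $B_m[\nu]$.

*Upper bound.* Put $e_0=e_1=0$. Almost surely, a leaf $I$ with endpoints $l,r$ has $\nu(I)=\pm\nu(e_l)\pm\nu(e_r)$, plus the total mass $\nu(1)$ if $I$ contains $1/2$. Each cut borders two leaves, so
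$$
\sigma_m[\nu]\le3\nu(1)^2+6E\sum_{\text{cuts }t}\nu(e_t)^2.\tag{11}
$$

It remains to bound the intensity of the cuts. In (5), both $[x'(1-x)]^{-z}$ and $(z)_l$ have nonnegative coefficients in $z$, and the argument of ${}_2F_1$ is at most 1. Hence, for $x<x'$,
$$
1-\sigma_m(x,x')=[z^{m-1}]\frac{g(x,x';z)}{1-z}\le(x'-x)\,[z^{m-1}]\frac{[x'(1-x)]^{-z}\,{}_2F_1(z,z;1;1)}{1-z}.
$$

Partition a compact subinterval of $(0,1)$ into steps. As the mesh tends to zero, the number of steps containing a cut tends almost surely to the number of cuts in the subinterval. Apply Fatou's lemma, together with $-\log[t(1-t)]\le L(t)+\log2$. The mean measure of the cuts then has density at most
$$
[z^{m-1}]\,e^{zL(t)}h(z),\qquad h(z)=\frac{2^z\,{}_2F_1(z,z;1;1)}{1-z}.
$$

The series $h$ has nonnegative coefficients. Gauss's sum ${}_2F_1(z,z;1;1)=\Gamma(1-2z)/\Gamma(1-z)^2$, valid for $z<1/2$, gives
$$h(1/4)=\frac43\,2^{1/4}\frac{\Gamma(1/2)}{\Gamma(3/4)^2}=1.87\ldots<2.$$
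So $[z^l]h\le2\cdot4^l$, and the density is at most $2\sum_{j=1}^m4^{m-j}L(t)^{j-1}/(j-1)!$. Substituting in (11) gives
$$\sigma_m\preceq3B_0+12\sum_{j=1}^m4^{m-j}B_j.\qquad∎$$

**The kernel of $\mathcal W$.** Put $B_{\mathbf m}=\bigotimes_iB_{m_i}$ and $k^*=\sum_{\mathbf m}v_{\mathbf m}B_{\mathbf m}$. Then
$$
k^*(\mathbf x,\mathbf x')=\sum_S\int_{[0,1]^S}\lambda_S(\mathbf t)\prod_{i\in S}e_{t_i}(x_i)e_{t_i}(x_i')\,d\mathbf t.
$$
Each $\lambda_S$ is integrable, because $\int_0^1L^{m-1}/(m-1)!\le2$ and $\sum_{\mathbf m}v_{\mathbf m}=\sum_d\pi_{d-1}<\infty$.

So $k^*$ has the feature map $\mathbf x\mapsto(\sqrt{\lambda_S}\prod_{i\in S}e_{t_i}(x_i))_S$ into $\bigoplus_SL^2([0,1]^S)$. The components $f_S$ in Definition 2 are integrable by Cauchy–Schwarz. They are determined by $f$: set the coordinates outside $S$ to $1/2$ and use induction on $|S|$. The RKHS of $k^*$ is therefore $\mathcal W$, with the stated norm.

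**Part 1.** Since $1-\alpha\le1-P_d\le1$, Lemma 2 and (6) give
$$
(1-\alpha)k^*\preceq k^\infty\preceq12^p\sum_{\mathbf j}\Big(\sum_{\mathbf l}4^{|\mathbf l|}v_{\mathbf j+\mathbf l}\Big)B_{\mathbf j}.\tag{12}
$$
The left inequality gives $\mathcal W\subseteq\mathcal H$ and the first norm inequality of part 2.

Each $\lambda_S$ is bounded below by a positive constant, namely its term with $m_i=1$ on $S$. Hence $S_1\subseteq\mathcal W$. Also $\lambda_{\{1\}}\ge v_{(3,0,\dots,0)}L^2/2$, and $\int_0^1dt/(tL(t)^2)<\infty$. So $\sqrt{x_1}\in\mathcal W$, although its derivative is not square integrable.

**Part 2.** If $\beta\ge1$, then $(|\mathbf j+\mathbf l|!)^{1-\beta}\le(|\mathbf j|!)^{1-\beta}$. Moreover $(j_i+l_i)!\ge j_i!\,l_i!$. Thus
$$
\sum_{\mathbf l}4^{|\mathbf l|}v_{\mathbf j+\mathbf l}\le v_{\mathbf j}\prod_i\sum_{l\ge0}\frac{(4\alpha w_i)^l}{l!}=e^{4\alpha}v_{\mathbf j}.
$$
By (12), $k^\infty\preceq12^pe^{4\alpha}k^*$, which proves the claim.

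**Part 3.** For $0<x<1/2$, let $\nu_x$ be the difference of the unit masses at $(0,\frac12,\dots,\frac12)$ and $(x,\frac12,\dots,\frac12)$. For $j\ge1$ we have $B_j(\frac12,\frac12)=0$, whereas $\sigma_j(\frac12,\frac12)=1$. Using Lemma 2 on the first axis,
$$
\begin{aligned}
k^*[\nu_x]&=\int_0^x\sum_{m\ge1}v_{(m,0,0,\dots)}\frac{L(t)^{m-1}}{(m-1)!}\,dt,\\
k^\infty[\nu_x]&\ge(1-\alpha)\int_0^x\sum_{m\ge1}v_{(m,1,0,\dots)}\frac{L(t)^{m-1}}{(m-1)!}\,dt.
\end{aligned}
$$
Both integrands are entire power series in $L$ with positive coefficients. The ratio of their coefficients is $\alpha w_2(m+1)^{1-\beta}$, which tends to infinity when $\beta<1$. As $L\to\infty$, any fixed number of initial terms is negligible in each series, so the ratio of the integrands also tends to infinity.

Hence $k^\infty[\nu_x]/k^*[\nu_x]\to\infty$ as $x\to0$. No $C$ satisfies $k^\infty\preceq Ck^*$, so $\mathcal H\not\subseteq\mathcal W$. ∎

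### A.7 Proof of Theorem 7

Let
$$\bar B(x,x')=1+\int_0^1e_t(x)e_t(x')e^{L(t)/4}\,dt,\qquad Z=\int_0^1e^{L(t)/4}\,dt<\infty.$$
Since $\sum_{j=1}^m4^{m-j}L^{j-1}/(j-1)!\le4^{m}e^{L/4}$, Lemma 2 gives $\sigma_m\preceq12\cdot4^m\bar B$. With (6) and (12),
$$
(1-\alpha)\,v_{(1,\dots,1)}\,B_1^{\otimes p}\preceq k^\infty\preceq12^p\Big(\sum_{d\ge0}\frac{(4\alpha)^d}{(d!)^\beta}\Big)\bar B^{\otimes p}.\tag{13}
$$
The series converges because $\beta>0$. These kernels are continuous, so the same order holds for their integral operators and eigenvalues.

The kernel $B_1$ is the covariance of two independent Brownian motions started at $1/2$. Its eigenvalues are $((2j-1)\pi)^{-2}$ for $j\ge1$, each with multiplicity two.

The RKHS of $\bar B$ has squared norm $f(1/2)^2+\int_0^1(f')^2e^{-L/4}$. Divide $[0,1]$ into at most $2j$ intervals $I$, each with $|I|\le1/j$ and $\int_Ie^{L/4}\le Z/j$. If $f$ vanishes at their left endpoints, Cauchy–Schwarz on each interval gives
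$$\int_0^1f^2\le\frac Z{j^2}\int_0^1(f')^2e^{-L/4}.$$
Such functions form a subspace of codimension at most $2j$. By the min–max principle, the $(2j+1)$-th eigenvalue of $\bar B$ is at most $Z/j^2$.

The eigenvalues of a tensor power are products of eigenvalues. By (13), those of $k^\infty$ are thus bounded above and below by constant multiples of the decreasing rearrangement of the numbers $(j_1\cdots j_p)^{-2}$, with $j_i\ge1$.

The number of tuples with $j_1\cdots j_p\le T$ is of exact order $T(\log T)^{p-1}$, by induction on $p$. So the $j$-th smallest product is of order $j/(\log j)^{p-1}$, and the $j$-th eigenvalue is of order $j^{-2}(\log j)^{2(p-1)}$. ∎
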